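\documentclass[11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\proj}{proj}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Vol}{Vol}
\DeclareMathOperator{\spn}{span}

\begin{document}
\title{Critical exponents for shapes in\\ mixed-integer convex representability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
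Zadik, Lubin and Vielma obtained mixed-integer convex representable sets with infinitely many shapes by lining up convex bodies that become round very quickly. We determine how quickly they must become round. Consider rows of convex bodies in $\R^n$, $n\ge2$, whose $i$-th body lies in the open ball of radius $1/2$ about $(i,0,\dots,0)$. First, we show that if $\gamma>2/d$ and $c>0$ is small, then every sequence of bodies with relative deviation at most $ci^{-\gamma}$ from a ball can be rescaled into a row that has a formulation with $d$ integer variables. The earlier construction needs $\gamma>2$. Second, we show that if $\gamma<2/d$, then some such sequence of ellipsoids gives no such row, however its terms are scaled, rotated and placed. For rational formulations both statements hold with $2^d/(2^d-1)$ in place of $2/d$. As an application, regular polygons with $g_0,g_0+1,g_0+2,\dots$ sides, for large $g_0$, can be centered at consecutive integers so that their union has a rational formulation with two integer variables, while one integer variable never suffices.
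\end{abstract}

\noindent\textbf{Keywords:} Mixed-integer convex optimization, representability, flatness theorem.\\
\textbf{MSC:} 90C11, 90C25, 52C07.

\section{Introduction}

We work with the notions of representability of Lubin, Vielma and Zadik \cite{LZV,LVZ}.

\begin{definition}
A closed convex set $M\subseteq\R^{n+p+d}$ induces an \textbf{MICP formulation} of $S\subseteq\R^n$ with $d$ integer variables if
\[
S=\{x\in\R^n:\ (x,y,z)\in M\text{ for some }y\in\R^p,\ z\in\Z^d\}.
\]
Its \textbf{index set} is $I=\proj_z(M)$, and its \textbf{$z$-projected sets} are $A_z=\{x:(x,y,z)\in M\text{ for some }y\}$.

For a convex set $I$, let $I_\infty=\{r: I+\R_+r\subseteq I\}$. We call $I$ \textbf{rationally unbounded} if, for every rational affine image $I'$ of $I$, either $I'$ is bounded or $I'_\infty$ contains a nonzero integer vector. A formulation is \textbf{rational} if its index set is rationally unbounded. A set with a (rational) MICP formulation is called (\textbf{rational}) \textbf{MICP-R}.
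\end{definition}

A set with a rational mixed-integer \emph{linear} formulation is a union of translates of finitely many polytopes \cite{JL}. Zadik, Lubin and Vielma \cite{ZLV} showed that a rational MICP-R set can instead consist of pieces with infinitely many shapes. Their examples have the following form. Here $e_k$ is the $k$-th unit vector and $B$ is the closed Euclidean unit ball of $\R^n$. We assume $n\ge2$ throughout.

\begin{definition}
A \textbf{row} is a set $S=\bigcup_{i\ge1}(C^i+ie_1)$, where each $C^i\subseteq\R^n$ is compact and convex, has nonempty interior, and lies in the interior of $\frac12B$. We call $C^i$ the $i$-th \textbf{member} of the row.
\end{definition}

By \cite[Proposition 3.1]{ZLV}, a row has a rational formulation with one integer variable as soon as
\[
\tfrac12\bigl(r(i-1)+r(i+1)\bigr)B\subseteq C^i\subseteq r(i)B\qquad\text{for all }i,
\]
where $r:\R_+\to[0,1/2)$ is concave and strictly increasing. Between the two balls the shape of $C^i$ is arbitrary. There is little room, however. The differences $\delta_i$ between the two radii satisfy $\sum_i i\delta_i<\infty$, so deviations from a ball of order $i^{-\gamma}$ are covered only for $\gamma>2$.

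Our first question is whether this is a limitation of the construction or of the model: \emph{how slowly may arbitrary shapes approach a ball, if they are to be the shapes of a row with $d$ integer variables?} We show that the critical exponent is
\[
\frac2d\quad\text{for all MICP formulations,}\qquad\qquad \frac{2^d}{2^d-1}\quad\text{for rational MICP formulations,}
\]
in the following sense.
\begin{enumerate}
\item If $\gamma$ exceeds the critical exponent, there are $c>0$ and radii $r_i$ such that every row with $(1-ci^{-\gamma})r_iB\subseteq C^i\subseteq r_iB$ has a formulation of the given kind with $d$ integer variables (Theorems \ref{thm:general} and \ref{thm:rational}).
\item If $\gamma\geq 0$ is below the critical exponent and $0<c<1$, there are ellipsoids $E^i$ with $(1-ci^{-\gamma})B\subseteq E^i\subseteq B$ such that no row whose $i$-th member is similar to $E^i$ for all $i$ has such a formulation (Theorem \ref{thm:lower}).
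\end{enumerate}
The lower bound allows any number of continuous auxiliary variables, and it allows a member to be covered by infinitely many $z$-projected sets. We do not decide what happens at the critical exponent itself. As $d$ grows, the exponents $2,1,\frac23,\frac12,\dots$ tend to $0$, while the rational exponents $2,\frac43,\frac87,\frac{16}{15},\dots$ stay above $1$.

The main example of \cite[Corollary 3.1]{ZLV} is a row of regular $g(i)$-gons for one particular function $g$ of order $i^{3/2}$. Our second question is: \emph{does the number of sides have to grow faster than linearly?} We show that it does with one integer variable and does not with two. In fact, every strictly increasing $g\ge3$ occurs in a rational MICP-R row, including the sequence triangle, square, pentagon, and so on.

Several ingredients come from earlier work. Proposition \ref{prop:construction} extends the construction of \cite{ZLV} to several integer variables. Irrational strips as index sets and the parity argument in Section \ref{sec:random} are from \cite{LZV,LVZ}. The first step of Lemma \ref{lem:profile} is a version of the periodicity theorem \cite[Theorem 5.1]{LVZ} that keeps track of $d$. Xu, Wei and Yu \cite{XWY} recently used the flatness theorem to prove that compact MICP-R sets are finite unions of convex sets; rows fall outside the classes that they treat. Using one flat direction for a whole region of parameters is an idea from parametric integer programming \cite{Kannan,ES}. Finally, the exponent $2/d$ is the one suggested by Bronshtein's bound $\eps^{-d/2}$ for the metric entropy of convex functions \cite{Bronshtein}. That bound does not apply directly, because a small change in a convex set can change which integer points it contains.

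We write $\sigma_C(u)=\sup_{x\in C}u\cdot x$ for the support function of $C$, and $[N]=\{1,\dots,N\}$.

\section{More integer variables allow rougher shapes}

Both constructions start from a convex family of balls, whose radius is a concave function of $z$. If this function is sufficiently strictly concave on the lattice, then the ball over one integer point can be trimmed without affecting the balls over the others. For a differentiable convex function $\varphi$, put
\[
D_\varphi(w,z)=\varphi(w)-\varphi(z)-\nabla\varphi(z)\cdot(w-z)\ge0 .
\]

\begin{proposition}\label{prop:construction}
Let $I\subseteq[1,\infty)\times\R^{d-1}$ be closed and convex, and suppose that $Z_i=\{z\in I\cap\Z^d:z_1=i\}$ is finite and nonempty for each integer $i\ge1$. Let $\varphi:I\to(0,1/4]$ be convex, with a smooth extension to a neighborhood of $I$. Put $r_i=1/2-\min_{Z_i}\varphi$ and let $0<\delta_i\le1/4$. Call $z\in Z_i$ \emph{active} if $\varphi(z)<\min_{Z_i}\varphi+\delta_i$, and suppose that
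\begin{equation}\label{eq:gain}
D_\varphi(w,z)\ge\delta_i\qquad\text{for all active }z\in Z_i\text{ and all }w\in (I\cap\Z^d)\setminus\{z\}.
\end{equation}
Then every row with $(1-\delta_i)r_iB\subseteq C^i\subseteq r_iB$ for all $i$ has an MICP formulation with $p=0$ and index set $I$.
\end{proposition}

\begin{proof}
Let $R=1/2-\varphi$, and let $M$ be the closed convex set of pairs $(x,w)\in\R^n\times I$ such that
\begin{align}
\|x-w_1e_1\|&\le R(w),\label{eq:ball}\\
u\cdot(x-w_1e_1)&\le\sigma_{C^{z_1}}(u)+\nabla R(z)\cdot(w-z)\quad\text{for all active $z$ and all unit vectors $u$}.\label{eq:trim}
\end{align}
For $w\in Z_i$ we have $A_w\subseteq C^i+ie_1$. If $w$ is active, this follows from \eqref{eq:trim} with $z=w$. Otherwise it follows from \eqref{eq:ball}, since $R(w)\le r_i-\delta_i$.

For active $z\in Z_i$ we have $\sigma_{C^i}(u)\ge r_i-\delta_i\ge R(z)-\delta_i$. Hence the right side of \eqref{eq:trim} is at least
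\[
R(w)+D_\varphi(w,z)-\delta_i .
\]
This is nonnegative on $I$, so $(w_1e_1,w)\in M$ for all $w\in I$, and the index set is $I$. By \eqref{eq:gain} it is at least $R(w)$ at every integer point $w\ne z$ of $I$, where \eqref{eq:trim} is therefore implied by \eqref{eq:ball}. If $w$ minimizes $\varphi$ on $Z_i$, we conclude that $A_w=(C^i\cap r_iB)+ie_1=C^i+ie_1$.
\end{proof}

In the next two proofs, $c_1,c_2,\dots$ are positive constants. They and the constants in $O(\cdot)$ depend only on $d$ and $\gamma$. It is enough to construct a positive bounded $\varphi$, since $\varphi$ and the $\delta_i$ can be multiplied by a common small factor.

\subsection{Unrestricted formulations reach every exponent above $2/d$}

We take $I$ to be a tube around a badly approximable line. Two integer points of the tube are then far apart either along it or across it.

\begin{theorem}\label{thm:general}
Let $d\ge1$ and $\gamma>2/d$. There are $c>0$ and $r_i\in[1/4,1/2)$ such that every row with $(1-ci^{-\gamma})r_iB\subseteq C^i\subseteq r_iB$ for all $i$ has an MICP formulation with $d$ integer variables.
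\end{theorem}

\begin{proof}
Decreasing $\gamma$ strengthens the claim, so assume $\gamma(d-1)\le2$. Put $\eta=d\gamma-2>0$ and $\alpha_k=2^{(k-1)/d}$. The numbers $1,\alpha_2,\dots,\alpha_d$ form a basis of a real number field. For $d\ge2$, Perron's theorem \cite[Chapter II]{Schmidt} therefore gives
\[
\max_{2\le k\le d}\dist(q\alpha_k,\Z)\ge c_1q^{-1/(d-1)}\qquad\text{for all integers }q\ge1.
\]
Define
\[
I=\{z:\ z_1\ge1,\ |z_k-\alpha_kz_1|\le\tfrac12\text{ for }2\le k\le d\},\qquad
\varphi(z)=z_1^{-\eta}+\sum_{k=2}^d(z_k-\alpha_kz_1)^2 .
\]
Each $Z_i$ is a single point. Let $z\in Z_i$, let $w\ne z$ be an integer point of $I$, and put $q=|w_1-z_1|\ge1$. If $q\ge i^{\gamma(d-1)/2}$, the first term of $\varphi$ contributes at least $c_2i^{-\eta-2}\min(q,i)^2\ge c_2i^{-\gamma}$ to $D_\varphi(w,z)$. Otherwise $d\ge2$, and the other terms contribute at least $c_1^2q^{-2/(d-1)}\ge c_1^2i^{-\gamma}$. So Proposition \ref{prop:construction} applies with $\delta_i=ci^{-\gamma}$.
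\end{proof}

\subsection{Rational formulations reach every exponent above $2^d/(2^d-1)$}

For $d\ge2$ the tube is not rationally unbounded. We replace its axis by the curve $z_k=z_1^{a_k}$, whose limiting direction is $e_1$. The exponents are chosen so that each additional variable supplies strict convexity on its own range of distances $|w_1-z_1|$.

\begin{theorem}\label{thm:rational}
Let $d\ge1$ and $\gamma>2^d/(2^d-1)$. There are $c>0$ and $r_i\in[1/4,1/2)$ such that every row with $(1-ci^{-\gamma})r_iB\subseteq C^i\subseteq r_iB$ for all $i$ has a rational MICP formulation with $d$ integer variables.
\end{theorem}

\begin{proof}
Put $\gamma_*=2^d/(2^d-1)$, $\eta=\gamma-\gamma_*$ and $a_k=(2^d-2^{k-1})/(2^d-1)$ for $1\le k\le d+1$. Then
\begin{equation}\label{eq:exponents}
1=a_1>a_2>\dots>a_d>\tfrac12,\qquad a_{d+1}=0,\qquad 2a_k-a_{k+1}=\gamma_*\quad(k\le d).
\end{equation}
Write $\omega_k=z_1^{a_k}$, $t_k=z_k-\omega_k$ and $G(t)=\sqrt{1+t^2}$. For a large constant $\Lambda$, define
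\[
I=\{z:\ z_1\ge1,\ 0\le z_k\le2\omega_k\text{ for }2\le k\le d\},\qquad
\varphi(z)=z_1^{-\eta}\Bigl(\Lambda+\sum_{k=2}^d\Bigl(\frac{G(t_k)}{\omega_k}+\frac{t_k^2}{\omega_k^2}\Bigr)\Bigr).
\]
The set $I$ is closed and convex. On it $|t_k|\le\omega_k$, so $\varphi$ is positive and bounded.

\emph{The index set is rationally unbounded.} Let $L$ be a nonzero rational linear map, and let $k$ be least with $Le_k\ne0$. If $k=1$, then $Le_1\in L(I)_\infty$. If $k>1$, then for $z\in I$ and $\lambda\ge0$ we have $z+\lambda e_k+\mu e_1\in I$ for large $\mu$. Since $Le_1=0$, this shows $Le_k\in L(I)_\infty$.

\emph{Convexity.} For $z\in I$ and $v\in\R^d$, put $\xi=v_1/z_1$ and $\tau_k=v_k-a_k\omega_k\xi$, so that $\tau_k$ is the derivative of $t_k$ along $v$. The second derivative of a function $z_1^{-b}H(t_k)$ along $v$ is
\[
z_1^{-b}\bigl(b(b+1)H\xi^2-2bH'\xi\tau_k+H''\tau_k^2+a_k(1-a_k)\omega_kH'\xi^2\bigr).
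\]
Apply this to $H=G$, $b=\eta+a_k$, where $|H'|\le1$, and to $H(t)=t^2$, $b=\eta+2a_k$, where $|H'|\le2\omega_k$. The $k$-th summand of $\varphi$ thus has second derivative at least
\[
z_1^{-\eta}\Bigl(G''(t_k)\frac{\tau_k^2}{\omega_k}+2\frac{\tau_k^2}{\omega_k^2}-O\Bigl(\frac{|\xi\tau_k|}{\omega_k}\Bigr)-O(\xi^2)\Bigr)
\ge z_1^{-\eta}\Bigl(G''(t_k)\frac{\tau_k^2}{\omega_k}-O(\xi^2)\Bigr).
\]
For large $\Lambda$ it follows that $\varphi$ is convex, with
\begin{equation}\label{eq:hessian}
v^T\nabla^2\varphi(z)v\ge z_1^{-\eta}\Bigl(\xi^2+\sum_{k=2}^dG''(t_k)\frac{\tau_k^2}{\omega_k}\Bigr).
\end{equation}

\emph{No integer vector is short.} Fix $z\in Z_i$ and let $Q(v)=\xi^2+\sum_{k=2}^d\tau_k^2/\omega_k$, evaluated at $z$. We claim that
\begin{equation}\label{eq:short}
Q(v)\ge i^{-\gamma_*}/16\qquad\text{for all }v\in\Z^d\setminus\{0\}.
\end{equation}
If $v_1=0$, some $\tau_k$ is a nonzero integer, and $Q(v)\ge1/i$. Otherwise $\omega_1|\xi|\ge1$, and we let $k\le d$ be largest with $\omega_k|\xi|\ge1/2$. If $k=d$, then $Q(v)\ge\xi^2\ge1/(4\omega_d^2)=i^{-\gamma_*}/4$. If $k<d$, the integer nearest to $a_{k+1}\omega_{k+1}\xi$ is $0$, so $|\tau_{k+1}|\ge\omega_{k+1}|\xi|/2$. By \eqref{eq:exponents},
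\[
Q(v)\ge\frac{\omega_{k+1}\xi^2}{4}\ge\frac{\omega_{k+1}}{16\,\omega_k^2}=\frac{i^{-\gamma_*}}{16}.
\]

\emph{Verification of \eqref{eq:gain}.} Let $\delta_i=ci^{-\gamma}$ with $c$ small. If $z\in Z_i$ has $|t_k|>1$, then replacing $z_k$ by an integer nearest to $\omega_k$ keeps $z$ in $Z_i$ and lowers $\varphi$ by at least $c_1i^{-\eta-1}\ge c_1i^{-\gamma}$. Hence active points have $|t_k|\le1$ for all $k$.

Let $z\in Z_i$ be active and let $w\ne z$ be an integer point of $I$. By \eqref{eq:short}, some point $z+v$ of the segment $[z,w]$ has $Q(v)=i^{-\gamma_*}/16$. At $z$ we then have $|\xi|\le1/4$, $\omega_k\xi^2\le1$ and $|\tau_k|\le1$. As the base point moves along $[z,z+v]$, the quantities $z_1$, $\omega_k$ and $\xi$ change by bounded factors, and $\tau_k$ changes by $O(\omega_k\xi^2)$. This change is $O(1)$, so $t_k$ stays bounded and $G''(t_k)\ge c_2$. It is also $O(\sqrt{\omega_k}\,|\xi|)$, so the right side of \eqref{eq:hessian} is at least $c_3i^{-\eta}Q(v)$ on the whole segment. Therefore
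\[
D_\varphi(w,z)\ge D_\varphi(z+v,z)\ge c_4i^{-\eta-\gamma_*}=c_4i^{-\gamma},
\]
and Proposition \ref{prop:construction} applies.
\end{proof}

\section{Smaller exponents are impossible}

In the formulations above, the position $i$ is one of the integer variables and each member is a single $z$-projected set. Neither has to hold in general. We first show that the support functions of the members are nevertheless optimal values of concave integer programs with parameter $i$. We then show that such values are nearly affine on many progressions, and finish by counting.

We use the \emph{flatness theorem} \cite{KL}: a nonempty compact convex subset of $\R^k$ without integer points has width at most a constant, depending only on $k$, with respect to some primitive integer linear form. (Sets without interior are covered by thickening them slightly.) Consequently, if a convex set with nonempty interior misses a translate of $\Z^k$, then some nonzero integer form is bounded on it. To see this, exhaust its interior by compact convex sets containing a fixed ball; only finitely many forms can occur.

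\subsection{Support functions are values of concave integer programs}

A row $S$ is closed, has no point with $x_1\in\frac12+\Z$, and each of its convex subsets lies in one set $C^i+ie_1$. For a convex set $K\subseteq\R^{n+k}$, not necessarily closed, we write $K_z=\{x:(x,z)\in K\}$, $I(K)=\proj_z(K)$ and $S(K)=\bigcup_{z\in\Z^k}K_z$. If $M$ induces a formulation of $S$, then $S=S(K)$ for $K=\proj_{x,z}(M)$.

\begin{lemma}\label{lem:shift}
Let $S$ be a row and let $K\subseteq\R^{n+k}$ be convex with $S(K)\subseteq S$. Suppose that $e_k\in I(K)_\infty$ and that $I(K)$ has an integer point in its interior. Then there is $\tau\ge0$ such that $K_z+\lambda\tau e_1\subseteq\cl K_{z+\lambda e_k}$ for all $z\in I(K)$ and $\lambda\ge0$.
\end{lemma}

\begin{proof}
Let $z^0$ be an interior integer point. Over interior points of $I(K)$, the fibers of $\cl K$ are the closures of the fibers of $K$ \cite[Corollary 6.5.1 and Theorem 6.6]{Rock}. So the fibers of $\cl K$ over $z^0+je_k$, $j=0,1,2,\dots$, have diameter at most $1$. It follows that $\cl K$ has no recession direction $(y,0)$ with $y\neq0$, and at most one of the form $(y,e_k)$.

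Given $x\in K_z$, choose $x^\mu\in K_{z+\mu e_k}$ and let $\mu\to\infty$. The vectors $(x^\mu-x)/\mu$ remain bounded, since otherwise normalizing them would give a recession direction $(y,0)$ with $y\ne0$. Each of their limit points $y$ gives a recession direction $(y,e_k)$. Hence they converge to a vector $y$ that does not depend on $(x,z)$. For $\mu\ge\lambda$ we have $x+\lambda(x^\mu-x)/\mu\in K_{z+\lambda e_k}$, so $x+\lambda y\in\cl K_{z+\lambda e_k}$. In particular $K_{z^0}+jy\subseteq S$ for all integers $j\ge0$, which forces $y=\tau e_1$ with $\tau\ge0$.
\end{proof}

\begin{definition}
A \textbf{$d$-profile} is a function on $\Z$ of the form
\[
f(j)=\sup\{F(z):z\in\Z^k,\ z_1=j\},
\]
where $1\le k\le d$ and $F:\R^k\to[-\frac12,\frac12]\cup\{-\infty\}$ is concave. It is \textbf{monotone} if $F$ can be chosen nondecreasing in $z_1$.
\end{definition}

\begin{lemma}\label{lem:profile}
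Let $S$ be a row with an MICP formulation with $d$ integer variables, and let $u\in\R^n$ be a unit vector. There are finitely many triples $(f,a,q)$, where $f$ is a $d$-profile, $a\in\Z$ and $q$ is a positive integer, with the following property. For all but finitely many $i$, some triple and some $j\in\Z$ satisfy
\[
i=a+qj\qquad\text{and}\qquad\sigma_{C^i}(u)=f(j).
\]
If the formulation is rational, the profiles can be chosen monotone.
\end{lemma}

\begin{proof}
\emph{Step 1: rational formulations.} Suppose that $K\subseteq\R^{n+k}$ is nonempty and convex, that $S(K)\subseteq S$, and that $I=I(K)$ is rationally unbounded. We claim that $S(K)$ is covered by finitely many sets $S(K')\subseteq S$, where $K'\subseteq\R^{n+k'}$ is convex, $k'\le k$, and either $k'=0$ or $(\tau e_1,e_{k'})\in K'_\infty$ for some $\tau>0$. We use induction on $k$, the case $k=0$ being trivial.

Suppose first that some nonzero integer form is bounded on $I$. After a unimodular change of variables, $z_k$ is bounded. We split $K$ into its finitely many nonempty slices with $z_k\in\Z$. Their index sets are rationally unbounded. Indeed, if a rational linear map $L$ is unbounded on one of them, then the image of $I$ under $(z',z_k)\mapsto(Lz',z_k)$ has a nonzero integer recession direction, and the last coordinate of this direction must vanish. So the induction hypothesis applies to the slices.

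Otherwise $I$ is unbounded, and after a unimodular change of variables $e_k\in I_\infty$. In this case $I$ contains arbitrarily large balls. This follows by a separate induction on $k$: the projection of $I$ that deletes $z_k$ is rationally unbounded and has no bounded nonzero integer form, so it contains simplices of arbitrarily large inradius; lift their vertices to $I$ and add $\R_+e_k$. Thus Lemma \ref{lem:shift} applies. If $\tau>0$, take $K'=K+\R_+(\tau e_1,e_k)$, which has $S(K')\subseteq S$ because $S$ is closed. If $\tau=0$, the projection $K''$ of $K$ that deletes $z_k$ satisfies $S(K)\subseteq S(K'')\subseteq S$, since Lemma \ref{lem:shift} lets us round $z_k$ up. The induction hypothesis applies to $K''$, and the claim follows.

\emph{Step 2: making the position a variable.} Write $S$ as a finite union of sets $S(K)$, with $K\subseteq\R^{n+k}$ convex and $k\le d$. In the rational case we use Step 1, and otherwise a single set. Discard each $K$ for which $S(K)$ has measure zero or meets only finitely many sets $C^i+ie_1$. For all but finitely many $i$, the remaining sets cover a dense subset of $C^i+ie_1$.

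Fix a remaining $K$. Then $k\ge1$, and some $K_z$ with $z\in\Z^k$ has nonempty interior. The convex set
\[
D=\conv\{(x_1,z):z\in\Z^k,\ x\in K_z\}\subseteq\R^{1+k}
\]
misses $(\frac12+\Z)\times\Z^k$, and its affine hull is the product of $\R$ with a rational affine subspace. Hence some nonzero integer form $\nu$ is bounded on $D$. This is clear if $D$ has empty interior, and follows from flatness otherwise.

For an integer point $z$ of $I(K)$, define $i(z)$ by $K_z\subseteq C^{i(z)}+i(z)e_1$. Since $|x_1-i(z)|<1/2$ on $K_z$, the pairs $(i(z),z)$ lie in finitely many cosets of the rank $k$ lattice $\Gamma=\Z^{1+k}\cap\ker\nu$. As $i(z)$ is unbounded, there is $b^1\in\Gamma$ with first coordinate $q>0$.

In the rational case we can take $b^1$ to be a positive multiple of $(\tau,e_k)$. Indeed, $\nu(\tau,e_k)=0$ because $\nu$ is bounded on $D$. Also $\tau$ is rational, because the translates of some interval by $0,\tau,2\tau,\dots$ all miss $\frac12+\Z$.

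Let $b^2,\dots,b^k$ be a basis of the lattice of vectors in $\Gamma$ with first coordinate $0$. The pairs $(i(z),z)$ lie in finitely many cosets $b^0+\sum_l\Z b^l$ with $b^0\in\Z^{1+k}$. For each of these, let $a$ be the first coordinate of $b^0$, and for $\zeta\in\R^k$ put
\[
F(\zeta)=\sup\{u\cdot x:\ \|x\|<\tfrac12,\ (x+te_1,z)\in K\},\qquad\text{where }(t,z)=b^0+\sum_{l=1}^k\zeta_lb^l .
\]
This function is concave, and in the rational case it is nondecreasing in $\zeta_1$. For integer $\zeta$, every $x$ in the supremum belongs to $C^{a+q\zeta_1}$. For all but finitely many $i$, the points $x$ obtained in this way from the finitely many functions $F$ are dense in $C^i$. So one of the corresponding profiles takes the value $\sigma_{C^i}(u)$ at $j=(i-a)/q$.
\end{proof}

\subsection{Profiles are nearly affine on progressions}

For a convex body $\Omega=-\Omega\subseteq\R^m$, let $\#\Omega=|\Omega\cap\Z^m|$. We use the standard estimates
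\begin{equation}\label{eq:count}
\#(2\Omega)\le5^m\,\#\Omega,\qquad\#\Omega\ge2^{-m}\Vol(\Omega).
\end{equation}
For the first, a maximal set of integer points of $2\Omega$ with pairwise differences outside $\Omega$ has at most $5^m$ elements, by comparing volumes. For the second, some translate of $\frac12\Omega$ contains at least $\Vol(\frac12\Omega)$ integer points, and their differences lie in $\Omega$.

The next lemma says that shrinking a region by a factor of order $L$ improves the affine approximation of a concave function by a factor $L^2$, while a given set of integer points remains dense.

\begin{lemma}\label{lem:zoom}
For each $m\ge1$ there is $C_m\ge2$ with the following property. Let $\Omega=-\Omega\subseteq\R^m$ be a convex body, and let $T\subseteq\Z^m$ satisfy $T-T\subseteq\Omega$ and $|T|\ge\rho\,\#\Omega$, where $0<\rho\le1$. Let $G:\R^m\to\R\cup\{-\infty\}$ be concave with $|G|\le H$ on $T$, where $H>0$. For $L\ge1$, put $\theta=\rho/(C_mL)$ and $V=\theta\Omega\cap\Z^m$. Then there are $u^0\in T$ and $p\in\R^m$ such that $|T\cap(u^0+V)|\ge\rho|V|/C_m$ and
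\[
|p\cdot v|\le H/L,\qquad|G(u^0+v)-G(u^0)-p\cdot v|\le H/L^2\qquad\text{for all }v\in V.
\]
\end{lemma}

\begin{proof}
We may assume $V\ne\{0\}$. Choose a basis $v^1,v^2,\dots$ of $\spn V$ from $V$ that spans a parallelepiped of maximal volume. By Cramer's rule, $V\subseteq\conv\{\pm mv^l\}$. Call $u\in T$ \emph{good} if each $b=mv^l$ satisfies
\[
|G(u\pm b)-G(u)|\le H/L,\qquad 2G(u)-G(u+b)-G(u-b)\le H/L^2 .
\]

Fix $b$ and a coset of $\Z b$, and remove the first and last $\lceil2L\rceil$ points of $T$ in this coset. By concavity, the forward and backward differences of $G$ at the remaining points lie in $[-H/L,H/L]$. The drops from the backward to the forward difference at these points sum to at most $2H/L$, so at most $2L$ of them exceed $H/L^2$. Thus at most $8L$ points of the coset violate the conditions for $b$.

Fix $u^*\in T$. Each coset that meets $T$ has at least $1/(m\theta)$ points in $u^*+2\Omega$, so there are at most $m\theta5^m\#\Omega$ such cosets. In total, at most $8m^25^m\rho\,\#\Omega/C_m$ points are not good. For large $C_m$ this is at most $|T|/2$.

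A good point $u$ lies in the relative interior of the domain of the restriction of $G$ to $u+\spn V$. So this restriction has a supergradient $p$ at $u$. The number $p\cdot b$ lies between the forward and backward differences, so $|p\cdot b|\le H/L$. The convex function $v\mapsto G(u)+p\cdot v-G(u+v)$ is nonnegative on $\spn V$, and its values at $b$ and $-b$ sum to at most $H/L^2$. Both required estimates therefore hold at every good point.

Finally, take a maximal set $X$ of good points with pairwise differences outside $\theta\Omega$. The sets $x+\frac\theta2\Omega$, $x\in X$, are disjoint and lie in $u^*+2\Omega$, so $|X|\le25^m\#\Omega/|V|$. The sets $x+V$ cover the good points. Hence one of them contains at least $\rho|V|/(2\cdot25^m)$ points of $T$.
\end{proof}

The following proposition is the source of both exponents. Its proof starts from the continuous relaxation of a profile and restores integrality one variable at a time. At each stage, the size of the remaining integrality gap determines how far the region has to shrink.

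\begin{proposition}\label{prop:flat}
Fix $\rho,\kappa>0$ and an integer $s\ge2$. Let $f$ be a $d$-profile, and assume that either
\begin{itemize}
\item[(a)] $0<\beta<2/d$, or
\item[(b)] $f$ is monotone and $1<\beta<2^d/(2^d-1)$.
\end{itemize}
Let $N$ be sufficiently large, and let $J\subseteq\Z$ be a set of diameter at most $N$, with at least $\rho N$ elements, on which $f$ is finite. Then $J$ has an $s$-element subset that lies in an arithmetic progression with at most $N^\kappa$ terms, and on which $f$ is within $N^{-\beta}$ of an affine function.
\end{proposition}

\begin{proof}
Put $\eps=N^{-\beta}$. We write $X\lesssim Y$ if $X\le(\log N)^CY$ for large $N$, where $C$ depends only on the fixed parameters. Since $\beta$ can be increased slightly, it suffices to obtain an error $\lesssim\eps$.

Let $F$ on $\R^k$ define $f$. For $j\in J$ choose $z^j\in\Z^k$ with $z^j_1=j$ and $F(z^j)\ge f(j)-\eps$. Keeping $f$ fixed, replace $F$ by the least concave function (in case (b), the least one nondecreasing in $z_1$) with the same values at the points $z^j$. Now $F$ is polyhedral, its domain has bounded slices $z_1=\text{const}$, and
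\begin{equation}\label{eq:nearmax}
F(z)\le F(z^j)+\eps\qquad\text{for all }z\in\Z^k\text{ with }z_1=j\in J.
\end{equation}
Let $\pi_m$ be the projection onto the first $m$ coordinates, and let $G_m(u)=\sup\{F(z):\pi_mz=u\}$. This function is concave, and the supremum is attained when it is finite. A point $u=\pi_mz^j$ determines $j$. We write $z(u)=z^j$ and $\Delta(u)=G_m(u)-F(z(u))\ge0$.

\emph{Step 1: the invariant.} We proceed in stages $m=1,2,\dots$, making unimodular changes of the variables $z_{m+1},\dots,z_k$ during stage $m$. At the start of stage $m$ we have numbers $1=g_1\ge\dots\ge g_m\ge\eps$ and linear forms
\[
t_1(v)=v_1/N,\qquad t_l(v)=v_l-\psi_l(v_1,\dots,v_{l-1})\quad(2\le l\le m).
\]
They define parallelepipeds
\[
\Omega_m(h)=\{v\in\R^m:\ g_l\,t_l(v)^2\le h\text{ for all }l\le m\}.
\]
We also have a set $T\subseteq\{\pi_mz^j:j\in J\}$ and an affine function $\ell$ on $\R^m$ such that:
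\begin{itemize}
\item[(i)] $T-T\subseteq\Omega_m(g_m)$ and $|T|\gtrsim\#\Omega_m(g_m)$.
\item[(ii)] $\Delta\le g_m$ and $|G_m-\ell|\lesssim g_m$ on $T$.
\item[(iii)] In case (b), $|t_l(e_1)|\lesssim1/(Ng_l)$ for each $l\le m$ with $N^2\eps g_l\ge1$. If $N^2\eps g_m\ge1$, then also $|\partial_1\ell|\lesssim1/N$.
\end{itemize}
For $m=1$ these hold with $T=J$ and $\ell=0$.

\emph{Step 2: shrinking the region.} There are $O(\log N)$ dyadic ranges for $\Delta$ above $2\eps$. After passing to a subset of $T$, which preserves (i), we are in one of two cases.
\begin{itemize}
\item The \emph{final} case: $\Delta\le2\eps$ on $T$. Here we put $h=\eps$. This case always occurs when $m=k$.
\item The \emph{continuing} case: $\max(2\eps,h/2)<\Delta\le h$ on $T$, for a single $h\le g_m$.
\end{itemize}
Apply Lemma \ref{lem:zoom} to $G_m-\ell$ and $\Omega_m(g_m)$, with $H\lesssim g_m$ and $L=\sqrt{g_m/h}$. The resulting set $V$ is $\theta'\Omega_m(h)\cap\Z^m$, where $1\lesssim\theta'\le1/2$. Let $T'=T\cap(u^0+V)$, and let $\ell'$ be the affine function with $\ell'(u^0)=G_m(u^0)$ and $\nabla\ell'=\nabla\ell+p$. Using \eqref{eq:count} repeatedly, we obtain
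\begin{equation}\label{eq:shrunk}
T'-T'\subseteq\Omega_m(h),\qquad|T'|\gtrsim\#\Omega_m(h),\qquad|G_m-\ell'|\lesssim h\ \text{ on }u^0+V .
\end{equation}

Suppose that we are in case (b) and $N^2\eps h\ge1$. Then $Nh\ge N^{\beta-1}$, which exceeds every fixed power of $\log N$. By (iii), $g_lt_l(e_1)^2\lesssim1/(N^2g_m)$ for all $l\le m$. So $q'e_1\in V$ for some integer $q'\gtrsim N\sqrt{hg_m}$. Since $|p_1|q'\le H/L\lesssim\sqrt{hg_m}$, we get $|\partial_1\ell'|\lesssim1/N$. Put $q=\min(q',\lfloor Nh\rfloor)$. By the monotonicity of $F$,
\begin{equation}\label{eq:forward}
qe_1\in V,\qquad q\gtrsim Nh,\qquad \ell'(u^0+qe_1)-F(z(u^0)+qe_1)\le q|\partial_1\ell'|+\Delta(u^0)\lesssim h .
\end{equation}

\emph{Step 3: the next variable.} Consider the continuing case, so $m<k$. For $\Lambda\ge1$ and $v\in\R^m$, let
\[
Y_v=\{w\in\R^{k-m}:\ F(u^0+v,w)\ge\ell'(u^0+v)-\Lambda h\}.
\]
These sets are compact, and they are the fibers of a convex set. By \eqref{eq:shrunk} we can choose $\Lambda\lesssim1$ so that $Y_v\ne\emptyset$ for all $v\in V$, and so that for $u\in T'$ the last $k-m$ coordinates of $z(u)$ form a point of $Y_{u-u^0}$. When \eqref{eq:forward} is available, we can also ensure that the last $k-m$ coordinates of $z(u^0)$ form a point of $Y_{qe_1}$.

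The polytope $Y^*=\{w:F(u^0,w)\ge G_m(u^0)-h/4\}$ has no integer point, by \eqref{eq:nearmax} and the inequality $\Delta(u^0)-\eps>h/4$. By flatness, it has bounded width with respect to some primitive integer form. We change the variables $z_{m+1},\dots,z_k$ so that this form is $w_1=z_{m+1}$. By concavity, $Y_0$ lies in the dilate of $Y^*$ by the factor $4\Lambda$ about a maximizer of $F(u^0,\cdot)$. Hence the range $[y^-,y^+]$ of $w_1$ on $Y_0$ has length $\lesssim1$.

The function $v\mapsto\max_{Y_v}w_1$ is finite and concave on the symmetric set $\conv V$. So there is a linear form $\psi_{m+1}$ such that $w_1\le y^++\psi_{m+1}(v)$ whenever $v\in V$ and $w\in Y_v$. Given such $v$ and $w$, pick $w'\in Y_{-v}$. Then $(w+w')/2\in Y_0$, so $w_1\ge2y^--w_1'$. Therefore
\begin{equation}\label{eq:slab}
2y^--y^+\le w_1-\psi_{m+1}(v)\le y^+\qquad(v\in V,\ w\in Y_v).
\end{equation}

Use $\psi_{m+1}$ to define $t_{m+1}$, and put $g_{m+1}=h$. By \eqref{eq:slab}, the values of $t_{m+1}$ at the points $\pi_{m+1}z(u)$, $u\in T'$, lie in an interval of length $\lesssim1$. For the new $T$ we take $\gtrsim|T'|$ of these points whose values lie in an interval of length $1$. For the new $\ell$ we take $\ell'\circ\pi_m$.

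Condition (i) holds because $\#\Omega_{m+1}(h)\le3\,\#\Omega_m(h)$. Condition (ii) holds because $F(z^j)\le G_{m+1}(\pi_{m+1}z^j)\le G_m(\pi_mz^j)$. For (iii), suppose that $N^2\eps h\ge1$ in case (b). We have already bounded $\partial_1\ell'$. The sets $Y_0$ and $Y_{qe_1}$ have a common point, so \eqref{eq:slab} gives $q|\psi_{m+1}(e_1)|\lesssim1$. Hence $|t_{m+1}(e_1)|\lesssim1/(Nh)$, and stage $m+1$ can begin.

\emph{Step 4: the final region has many integer points.} The final case occurs at some stage $m\le d$. Put $\Omega=\Omega_m(\eps)$ and $W=\#\Omega$. We show that $W$ is at least a fixed positive power of $N$. By \eqref{eq:count},
\[
W\ge N\prod_{l\le m}(\eps/g_l)^{1/2}\ge N\eps^{d/2},
\]
which settles case (a).

In case (b), put $X_l=g_l/\eps\ge1$. We claim that for every $l\le m$,
\begin{equation}\label{eq:sublattice}
W^2\gtrsim(N\eps)^2\,\frac{X_l}{X_{l+1}\cdots X_m}.
\end{equation}
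If $N^2\eps g_l<1$, the right side is less than $1$ and there is nothing to prove. Otherwise we count only the integer points of $\Omega$ with $v_2=\dots=v_l=0$. On this subspace, (iii) gives
\[
g_at_a(v)^2=g_at_a(e_1)^2v_1^2\lesssim\frac{v_1^2}{N^2g_l}\qquad\text{for all }a\le l.
\]
Thus the first $l$ constraints of $\Omega$ allow an interval of values of $v_1$ of length $\gtrsim N\sqrt{\eps g_l}$. For $a>l$, the $a$-th constraint allows an interval of values of $v_a$ of length $2X_a^{-1/2}$. Applying \eqref{eq:count} in the subspace proves \eqref{eq:sublattice}.

With $A=(W/(N\eps))^2\ge1$, inequality \eqref{eq:sublattice} reads $X_l\lesssim AX_{l+1}\cdots X_m$. Downward induction gives $X_l\lesssim A^{2^{m-l}}$. In particular $1/\eps=X_1\lesssim A^{2^{d-1}}$, that is,
\[
W\gtrsim N\eps^{1-2^{-d}} .
\]
This settles case (b).

\emph{Step 5: the progression.} Let $b$ be a nonzero integer vector of least norm $1/L_0$, for the norm with unit ball $\Omega$. If $r\geq1$ is an integer with $r^m<W$, then two integer points of $\Omega$ are congruent modulo $r$, and so $L_0\ge r/2$. Hence $L_0$ is also at least a fixed positive power of $N$.

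Each coset of $\Z b$ that meets $T'$ has at least $L_0$ points in $u^0+2\Omega$, so there are at most $5^mW/L_0$ such cosets. By \eqref{eq:shrunk}, one of them contains $\gtrsim L_0$ points of $T'$, all within a progression of at most $L_0+1$ terms. Cut this progression into as few consecutive pieces of at most $N^\kappa$ terms as possible. One piece contains $\gtrsim\min(L_0,N^\kappa)$ points of $T'$, hence at least $s$ of them.

These points have distinct first coordinates. So $b_1\ne0$, and on the coset $\ell'$ is an affine function of the first coordinate. Finally, each $u\in T'$ satisfies
\[
|f(u_1)-\ell'(u)|\le\eps+\Delta(u)+|G_m(u)-\ell'(u)|\lesssim\eps .\qedhere
\]
\end{proof}

\subsection{Random ellipsoids cannot be arranged in a representable row}\label{sec:random}

Two sets are \emph{similar} if one is obtained from the other by a positive scaling and an isometry. Let $\gamma\ge0$ and $0<c<1$. Choose independent random variables $\chi_i$, with $\chi_i$ uniform on $[1-ci^{-\gamma},1]$, and put
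\[
E^i=\{x\in\R^n:\ x_1^2/\chi_i+x_2^2+\dots+x_n^2\le1\}.
\]
Then $(1-ci^{-\gamma})B\subseteq E^i\subseteq B$.

\begin{theorem}\label{thm:lower}
Almost surely, the following holds for every $d\ge1$ and every row $S$ whose $i$-th member is similar to $E^i$ for all $i$.
\begin{itemize}
\item[(a)] If $\gamma<2/d$, then $S$ has no MICP formulation with $d$ integer variables.
\item[(b)] If $\gamma<2^d/(2^d-1)$, then $S$ has no rational MICP formulation with $d$ integer variables.
\end{itemize}
\end{theorem}

\begin{proof}
It suffices to treat one $d$ and one of the two cases at a time. Choose $\beta>\gamma$ in the corresponding range of Proposition \ref{prop:flat}; in particular $\beta<2$. Let $U$ consist of the vectors $\pm e_a$ and $\pm(e_a+e_b)/\sqrt2$, $a<b$, in $\R^n$. Put
\[
\rho=\frac{2^{-2d-1}}{|U|+1},\qquad\kappa=\frac{\rho(\beta-\gamma)}{4|U|},\qquad s=\lceil7/\kappa\rceil .
\]

\emph{Descriptions.} Call an $s$-element subset of $[N]$ \emph{short} if it lies in a progression with at most $N^\kappa$ terms. There are at most $N^{2+\kappa s}$ short sets. A \emph{description} is a list of disjoint short sets, together with a value in $N^{-\beta}\Z\cap[-1,1]$ at the least and at the greatest element of each. By linear interpolation, it assigns a value to every index in these sets. For large $N$, the number of descriptions is at most
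\[
(1+N^{6+\kappa s})^{N/s}\le N^{2\kappa N}.
\]

Suppose that $S$ has a formulation of the kind considered, and let $u\in U$. While at least $\rho N$ indices of $[N]$ remain, one triple from Lemma \ref{lem:profile} accounts for at least $\rho'N$ of them, where $\rho'>0$ does not depend on $N$. Proposition \ref{prop:flat} then gives a short set of remaining indices on which $\sigma_{C^i}(u)$ is within $N^{-\beta}$ of an affine function. Remove this set and repeat. Thus, for all large $N$, some description gives $\sigma_{C^i}(u)$ to within $3N^{-\beta}$ for all but $\rho N$ indices $i\in[N]$.

\emph{Many members are large.} Choose points of $C^i+ie_1$ with least and greatest first coordinate, and integer vectors $z^i,\tilde z^i$ whose projected sets contain them. Color $i$ by $(i,z^i,\tilde z^i)$ modulo $2$. Let $i_0$ be the least index with the same color as $i$. The midpoints of the corresponding chosen points belong to $S$, and they lie in the piece with index $(i+i_0)/2$. So the width of $C^{(i+i_0)/2}$ in direction $e_1$ is at least half that of $C^{i_0}$. Apply this to the largest color class in $[N]$. Since there are finitely many colors, there is $w_0>0$ such that, for every $N$, at least $2^{-2d-1}N$ of the members $C^1,\dots,C^N$ have diameter at least $w_0$.

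\emph{Recovering the shapes.} The member $C^i$ is a translate of $\Sigma_i^{1/2}B$ for a positive definite matrix $\Sigma_i$. The ratio of the least to the greatest eigenvalue of $\Sigma_i$ is $\chi_i$. The entries of $\Sigma_i$ are fixed linear combinations of the numbers
\[
u^T\Sigma_iu=\tfrac14\bigl(\sigma_{C^i}(u)+\sigma_{C^i}(-u)\bigr)^2,\qquad u\in U.
\]
Given one description for each $u\in U$, substitute the described values into these formulas to obtain an estimate $\hat\chi_i$, with $\hat\chi_i=0$ when it is undefined. The estimate depends only on the descriptions.

By the choice of $\rho$, for all large $N$ at least $\rho N$ indices of $[N]$ have a member of diameter at least $w_0$ and are described accurately in every direction $u\in U$. For these indices $|\hat\chi_i-\chi_i|=O(N^{-\beta}/w_0^2)$. So the existence of $S$ implies that the following event $\mathcal E_N$ occurs for all large $N$: some $|U|$-tuple of descriptions has $|\hat\chi_i-\chi_i|\le N^{-\beta}\log N$ for at least $\rho N$ indices $i\in[N]$.

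This event does not refer to $S$. By independence and a union bound, for large $N$,
\[
\Pr(\mathcal E_N)\le N^{2\kappa|U|N}\cdot2^N\cdot\bigl(2c^{-1}N^{\gamma-\beta}\log N\bigr)^{\rho N}.
\]
The right side tends to $0$, because $2\kappa|U|=\rho(\beta-\gamma)/2$. Hence the probability that $\mathcal E_N$ occurs for all large $N$ is zero.
\end{proof}

For example, take $\gamma=1$ and $c$ small. By Theorem \ref{thm:general}, the ellipsoids $E^i$ can be rescaled into a row with three integer variables. By Theorem \ref{thm:lower}, almost surely no row with these shapes is rational MICP-R, with any number of integer variables.

\section{Regular polygons}

We now turn to the second question. Let $g$ be a function from the positive integers to $\{3,4,\dots\}$. A \emph{$g$-row} is a row in $\R^2$ whose $i$-th member is a regular $g(i)$-gon centered at the origin.

\begin{corollary}\label{cor:polygons}
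For every $\alpha>2/3$ there is $C>0$ such that, if $g(i)\ge Ci^\alpha$ for all $i$, then some $g$-row has a rational MICP formulation with two integer variables. In particular, there is $g_0$ such that this holds for every strictly increasing $g$ with $g(1)\ge g_0$. For every strictly increasing $g$, some $g$-row is rational MICP-R.
\end{corollary}

\begin{proof}
A regular $m$-gon inscribed in $rB$ contains $r\cos(\pi/m)B$, and $\cos(\pi/m)\ge1-\pi^2/(2m^2)$. So the first assertion is Theorem \ref{thm:rational} with $d=2$ and $\gamma=2\alpha>4/3$. The second follows with $\alpha=3/4$, since $g_0+i-1\ge Ci^{3/4}$ for all $i$ when $g_0$ is large. For the third, apply the second to $i\mapsto g(i+g_0)$, translate the resulting row by $g_0e_1$, and add the first $g_0$ polygons. Rational MICP-R sets are closed under finite unions \cite[Section 3.1]{Reg}.
\end{proof}

We finish by showing that the second integer variable cannot be removed. In particular, the next result excludes $g(i)=g_0+i-1$.

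\begin{proposition}
If $g$ is strictly increasing and some $g$-row has an MICP formulation with one integer variable, then $\sum_{i\ge1}i/g(i)^2<\infty$.
\end{proposition}

\begin{proof}
Let $S$ be the row, and let $P^i$ be its members, with circumradii $r_i$. The index set is an unbounded interval. After changing the sign of $z$ if necessary, Lemma \ref{lem:shift} gives $\tau\ge0$ with $A_z+\tau e_1\subseteq\cl A_{z+1}$. Hence $S+\tau e_1\subseteq S$.

The polygon $P^i+(i+\tau)e_1$ therefore lies in some $P^j+je_1$. One of its vertices is at squared distance at least $r_i^2+\dist(\tau,\Z)^2$ from $je_1$. Thus $r_i^2+\dist(\tau,\Z)^2\le\sup_jr_j^2$ for all $i$, and so $\tau\in\Z$. Increasing $z$ by one now increases the index of the polygon containing $A_z$ by $\tau$. Since every polygon is reached, $\tau=1$, and consecutive polygons are consecutive $z$-projected sets. By convexity,
\[
2\sigma_{P^{i+1}}-\sigma_{P^i}-\sigma_{P^{i+2}}\ge0 .
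\]

As a function of the angle $\vartheta$, and up to a rotation, $\sigma_{P^i}$ has period $2\pi/g(i)$ and equals $r_i\cos\vartheta$ for $|\vartheta|\le\pi/g(i)$. Let $\mu_i$ be its mean. Direct integration shows that its complex Fourier coefficient at frequency $g(i)$ has modulus $\mu_i/(g(i)^2-1)$. The coefficients of $\sigma_{P^{i+1}}$ and $\sigma_{P^{i+2}}$ at this frequency vanish, because $g$ is strictly increasing. The mean of a nonnegative function bounds the modulus of each of its Fourier coefficients, so
\[
2\mu_{i+1}-\mu_i-\mu_{i+2}\ge\mu_i/g(i)^2 .
\]
The sequence $\mu_i\in(0,1/2)$ is therefore concave, and hence nondecreasing. Summation by parts gives
\[
\mu_1\sum_{i\ge1}\frac{i}{g(i)^2}\le\sum_{i\ge1}i\,(2\mu_{i+1}-\mu_i-\mu_{i+2})\le\sum_{i\ge1}(\mu_{i+1}-\mu_i)\le\frac12 .\qedhere
\]
\end{proof}

\begin{thebibliography}{99}

\bibitem{Bronshtein} Bronshtein EM (1976) $\eps$-entropy of convex sets and functions. Siberian Mathematical Journal 17:393--398

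\bibitem{ES} Eisenbrand F, Shmonin G (2008) Parametric integer programming in fixed dimension. Mathematics of Operations Research 33:839--850

\bibitem{JL} Jeroslow RG, Lowe JK (1984) Modelling with integer variables. Mathematical Programming Studies 22:167--184

\bibitem{Kannan} Kannan R (1992) Lattice translates of a polytope and the Frobenius problem. Combinatorica 12:161--177

\bibitem{KL} Kannan R, Lov\'asz L (1988) Covering minima and lattice-point-free convex bodies. Annals of Mathematics 128:577--602

\bibitem{LVZ} Lubin M, Vielma JP, Zadik I (2022) Mixed-integer convex representability. Mathematics of Operations Research 47:720--749

\bibitem{LZV} Lubin M, Zadik I, Vielma JP (2017) Mixed-integer convex representability. In: IPCO 2017, Lecture Notes in Computer Science 10328, Springer, pp 392--404

\bibitem{Reg} Lubin M, Zadik I, Vielma JP (2017) Regularity in mixed-integer convex representability. arXiv:1706.05135v1

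\bibitem{Rock} Rockafellar RT (1970) Convex Analysis. Princeton University Press

\bibitem{Schmidt} Schmidt WM (1980) Diophantine Approximation. Lecture Notes in Mathematics 785, Springer

\bibitem{XWY} Xu T, Wei L, Yu K (2026) A characterization of compact mixed-integer convex representable sets. arXiv:2612.03152

\bibitem{ZLV} Zadik I, Lubin M, Vielma JP (2024) Shapes and recession cones in mixed-integer convex representability. Mathematical Programming 204:739--752. Numbering as in arXiv:2103.03379

\end{thebibliography}
\end{document}
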